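# When Does k-means Make a Kernel Matrix Block Diagonal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered kernel approximations such as BKA and MEKA partition the data by k-means, and rely on the between-cluster blocks being small when the bandwidth is small. However, k-means does not look at the kernel, or at the close pairs that it separates. In this paper, we determine how large these blocks can be for the Gaussian kernel on arbitrary data. Consider an optimal k-means partition of $n$ points in $\mathbb R^d$ into $c$ clusters whose centers are at least $\delta$ apart. At every bandwidth $h$, the block-diagonal approximation has relative trace-norm error $O(\min(d,c)\,h/\delta)$ and Frobenius error $O(nh/\delta)$, and both bounds are tight. The first rests on a new margin inequality for k-means. For the relative Frobenius error, dimension two is critical. For fixed $c$, the worst-case number of octaves of bandwidths below $\delta$ at which this error exceeds $\epsilon$ is $\Theta(\log(1/\epsilon))$ on the line and $\Theta(\epsilon^{-2}\log(1/\epsilon))$ in the plane, however large $n$ is. In three or more dimensions it is $\Theta(\log n)$ for fixed $\epsilon$.

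**Keywords:** kernel approximation, k-means, block structure, margin condition

## 1. Introduction

A kernel machine trained on $n$ points works with a dense $n\times n$ matrix $G$, and for large $n$ this matrix must be compressed. Low-rank methods (Williams and Seeger, 2001) do this well for wide kernels. For the Gaussian kernel $e^{-\gamma\|x-y\|^2}$, Si, Hsieh, and Dhillon (2017) observed that block structure takes over from low rank as $\gamma$ grows, and proposed two methods that begin by running k-means in the input space. Block Kernel Approximation (BKA) keeps only the within-cluster blocks. Memory Efficient Kernel Approximation (MEKA) compresses these blocks and reuses their bases for the others. The error of BKA is the matrix $\Delta$ of between-cluster blocks, and the error bound for MEKA contains the term $2\|\Delta\|$.

However, it is not clear why k-means should make $\Delta$ small. Theorem 1 of Si et al. (2017) bounds the within-cluster association from below in terms of the k-means objective, but the bound decreases linearly in $\gamma$ and becomes negative in the regime where block structure is expected. In that regime $\Delta$ is determined by the close pairs that straddle a cluster boundary, and the k-means objective has no term for such pairs. We therefore ask: *on arbitrary data, and at which bandwidths, is the kernel matrix nearly block diagonal with respect to the k-means partition?*

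Table 1 gives the answer. The upper bounds come from optimality: if many points were near the boundaries, a small random translation of all the centers would lower the objective. One partition, computed without the kernel, therefore satisfies the first three bounds at all bandwidths at once.

| Quantity | Worst case over data sets | Upper bound | Lower bound |
|---|---|---|---|
| Fraction of points within $h$ of a boundary | $\Theta(\min(d,c)\,h/\delta)$ | Theorem 1 | Theorem 9 |
| $\lVert\Delta\rVert_*/\lVert G\rVert_*$ | $\Theta(\min(d,c)\,h/\delta)$ | Theorem 3 | Theorem 9 |
| $\lVert\Delta\rVert_F$ and $\lVert\Delta\rVert_2$ | $\Theta(nh/\delta)$ | Theorem 4 | Theorem 9 |
| Bad octaves, $d=1$ | $\Theta(\log(1/\epsilon))$ | Theorem 8 | Theorem 11 |
| Bad octaves, $d=2$ | $\Theta(\epsilon^{-2}\log(1/\epsilon))$ | Theorem 8 | Theorem 11 |
| Bad octaves, $d\ge3$ | $\Theta(\log n)$ | Theorem 8 | Theorem 11 |

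Table 1: Main results, where $h=\gamma^{-1/2}$ and $\delta$ is the least distance between centers. The first three rows are tight for $d\ge2$ and $h\lesssim\delta/\min(d,c)$. A bandwidth $h\le\delta$ is bad if $\|\Delta\|_F>\epsilon\|G\|_F$. The last three rows fix $c$, and the last also fixes $\epsilon<1/\sqrt2$.

The relative Frobenius error, which is the measure used in the experiments of Si et al. (2017), behaves differently from the other quantities. In the plane, k-means can fail on only a bounded number of octaves, whatever the data. In three dimensions, it can be almost the worst possible two-way partition on an unbounded number of them.

Section 2 reviews earlier work and Section 3 fixes notation. We bound $\Delta$ in Section 4 and study the relative error in Section 5. Section 6 constructs the worst-case data sets. Section 7 concludes, and shows how to obtain the trace-norm guarantee without solving k-means exactly.

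## 2. Related Research

**Approximating the kernel matrix by blocks.** Hsieh, Si, and Dhillon (2014) bound the loss from solving a kernel SVM cluster by cluster in terms of the sum of the between-cluster entries. As in the analysis of MEKA, this quantity is left as a parameter. Wang et al. (2019) refine the MEKA format and its construction. Cohen-Steiner and de Vitis (2019) relate the spectrum of a radial kernel matrix to clusters under a mixture model. We are not aware of an earlier bound on $\Delta$ for the k-means partition that holds for all data and decays with $\gamma$ uniformly in $n$.

**Boundaries of k-means cells.** The cell boundaries of an optimal quantizer carry no mass (Graf and Luschgy, 2000), and single-point moves force a small gap between clusters (Telgarsky and Vattani, 2010). Boundary integrals appear in the Hessian of the objective (Pollard, 1982), and a thin boundary layer is a standard assumption for fast statistical rates (Levrard, 2015).

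The closest work is Levrard (2018). His Proposition 4 derives from optimality a bound on the mass near each single bisector, which we use as (7) below. His Corollary 1 adds these bounds: under a continuity assumption and for small $h$, the mass within $h$ of the boundaries is at most $8ch/\delta$. We replace $8c$ by $5\min(d,c-1)$, for all $h$ and with no such assumption, and show that this order is optimal.

**Random partitions.** Randomized metric decompositions separate each close pair with small probability (Charikar et al., 1998; Calinescu, Karloff, and Rabani, 2004). They obtain this property by randomizing the partition. The partition that we study is deterministic, and a random shift is used only to analyze it.

Our contributions are thus: (1) a sharp margin inequality for k-means; (2) a dimension-free reduction from the trace norm of $\Delta$ to escape probabilities; (3) tight bounds on $\Delta$ in every Schatten norm; and (4) the critical dimension for the relative error.

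## 3. Preliminaries and Motivation

The data are $x_1,\dots,x_n\in\mathbb R^d$. Repetitions are allowed, and there are at least $c\ge2$ distinct points. We write $K(x,y)=e^{-\gamma\|x-y\|^2}$ and $G_{ij}=K(x_i,x_j)$, and call $h=\gamma^{-1/2}$ the bandwidth. A subscript, as in $G_\gamma$, shows the scale parameter when needed. The trace, Frobenius, spectral and Schatten-$q$ norms are $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{S_q}$. Note that $\|G\|_*=n$.

For distinct centers $m=(m_1,\dots,m_c)$, the k-means objective is
$$F(m)=\sum_{i=1}^n\min_s\|x_i-m_s\|^2 .$$
Let $\mathcal C_s$ be the closed Voronoi cell of $m_s$. A *Voronoi partition* $\mathcal V_1,\dots,\mathcal V_c$ is one with $x_i\in\mathcal C_s$ for all $i\in\mathcal V_s$. We call it a *k-means partition* if $m$ minimizes $F$. In that case the sizes $n_s=|\mathcal V_s|$ are positive and each $m_s$ is the mean of its cluster. The partition divides $G$ into blocks $G^{(s,t)}$. BKA is the block-diagonal part $B$, and $\Delta=G-B$.

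Put $\delta_{st}=\|m_s-m_t\|$, $\delta=\min_{s\ne t}\delta_{st}$ and $u_{st}=(m_t-m_s)/\delta_{st}$. Let $P$ be the orthogonal projection onto the span of the $u_{st}$, and let
$$r=\operatorname{rank}P\le\min(d,c-1).$$
For $i\in\mathcal V_s$, let $a_{it}\ge0$ be the distance from $x_i$ to the bisector of $m_s$ and $m_t$. The *margin* of $x_i$ is $\min_{t\ne s}a_{it}$, its distance to the boundary of its cell.

We use three standard facts.

- **(F1)** If $X_{ij}=\langle\alpha_i,\beta_j\rangle$ in a Hilbert space, then $\|X\|_*^2\le\sum_i\|\alpha_i\|^2\sum_j\|\beta_j\|^2$. Equality holds for some such factorization.
- **(F2)** We have $\|G\|_F=\|\sum_i\psi(x_i)\|$, where $\psi$ is a feature map of the kernel $K^2$. Hence $\|G\|_F$ is subadditive under unions of data sets.
- **(F3)** Split $N$ points with mean $\bar x$ into two nonempty groups by signs $\zeta_i=\pm1$ with average $\bar\zeta$. The sum of squared distances to the means decreases by the *gain*
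$$\frac{\|\sum_i\zeta_i(x_i-\bar x)\|^2}{N(1-\bar\zeta^2)}.$$

To see that optimality must play a role, take $n/4$ copies of each of $-1,-a,a,1\in\mathbb R$, with $a>0$ small, and split them by sign. This is a fixed point of Lloyd's algorithm with $\delta=1+a$. As $a\to0$, its objective tends to $3/2$ times the optimum. Yet $\|\Delta\|_*\ge\frac n2e^{-4\gamma a^2}$, which tends to $n/2$ for every fixed $\gamma$. So neither stationarity nor a constant approximation factor makes $\Delta$ small.

## 4. Block Structure of the k-means Partition

In this section, we first show that few points lie near the cluster boundaries, and then turn this into bounds on $\Delta$.

### 4.1 Margin of the Clusters

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. For $i\in\mathcal V_s$, define the escape probability
$$p_i(\sigma)=\Pr[x_i+\sigma g\notin\mathcal C_s].$$
It is nondecreasing in $\sigma$, because $\mathcal C_s$ is convex and contains $x_i$. Writing $m-v$ for the centers $(m_1-v,\dots,m_c-v)$, define
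$$\xi(\sigma)=F(m)-\mathbb E\,F(m-\sigma Pg).$$
We always have $\xi(\sigma)\le F(m)-\min F$, so $\xi(\sigma)\le0$ for a k-means partition.

**Theorem 1** *For every Voronoi partition and every $h>0$,*
$$\sum_{i=1}^np_i(h)\le\frac{\sqrt{2\pi}}{\delta}\Big(nrh+\frac{\xi(\sqrt2h)}{2h}\Big).\tag{1}$$
*For a k-means partition, at most $5nrh/\delta$ points have margin at most $h$.*

**Proof** For $i\in\mathcal V_s$ and $v\in\mathbb R^d$,
$$\|x_i+v-m_t\|^2-\|x_i+v-m_s\|^2=2\delta_{st}\big(a_{it}-\langle v,u_{st}\rangle\big).$$
Therefore $\min_t\|x_i+v-m_t\|^2=\|x_i+v-m_s\|^2-2b_i(v)$, where
$$b_i(v)=\max_{t\ne s}\ \delta_{st}\big(\langle v,u_{st}\rangle-a_{it}\big)_+=b_i(Pv).$$
Set $v=\sigma Pg$, sum over $i$ and take expectations. Since $\mathbb Ev=0$ and $\mathbb E\|v\|^2=r\sigma^2$, we obtain
$$\sum_i\mathbb E\,b_i(\sigma g)=\tfrac12\big(nr\sigma^2+\xi(\sigma)\big).\tag{2}$$

Let $g'$ be an independent copy of $g$. If $x_i+hg\notin\mathcal C_s$, then $\langle hg,u_{st}\rangle\ge a_{it}$ for some $t$ that depends only on $g$. For this $t$ we have $b_i(hg+hg')\ge\delta h\langle g',u_{st}\rangle_+$. Averaging over $g'$ and then $g$ gives
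$$\mathbb E\,b_i(\sqrt2hg)\ge\frac{\delta h}{\sqrt{2\pi}}\,p_i(h).$$
Together with (2), this proves (1).

For the second claim, take $\sigma=5h/3$ and let $Z$ be standard normal. A point with margin at most $h$ satisfies
$$\mathbb E\,b_i(\sigma g)\ge\delta\sigma\,\mathbb E(Z-0.6)_+\ge\delta\sigma/6,$$
since $\mathbb E(Z-0.6)_+=0.1686\ldots$. By (2) and $\xi\le0$, there are at most $3nr\sigma/\delta=5nrh/\delta$ such points. ■

One translation tests all the boundaries simultaneously, which is why the bound involves $r$ rather than the number of clusters. The proof applies without change to an optimal quantizer of any distribution with a finite second moment.

### 4.2 Error in the Trace Norm

Cutting each feature vector off at the boundary of its cell would bound $\|\Delta\|_*/n$ by the square root of the average escape probability. The following lemma removes the square root.

**Lemma 2** *For every Voronoi partition, $\|\Delta\|_*\le(2+4\sqrt2)\sum_ip_i(h)$, where $h=\gamma^{-1/2}$.*

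**Proof** Let $p=\sum_ip_i(h)$ and $\sigma=h/\sqrt8$. Let $\phi_i$ be the square root of the density of $x_i+\sigma g$. Then $G_{ij}=\langle\phi_i,\phi_j\rangle$ in $L^2(\mathbb R^d)$, as in Jebara, Kondor, and Howard (2004). For $i\in\mathcal V_s$, write $\phi_i=\phi_i^{\rm in}+\phi_i^{\rm out}$ for the parts inside and outside $\mathcal C_s$, and define
$$X_{ij}=\langle\phi_i^{\rm in},\phi_j^{\rm out}\rangle,\qquad Y_{ij}=\langle\phi_i^{\rm out},\phi_j^{\rm out}\rangle .$$
The Gram matrix of the $\phi_i^{\rm in}$ is block diagonal, and $X$ vanishes on the diagonal blocks. Hence $\Delta=X+X^T+Y-Y_0$, where $Y_0$ is the block-diagonal part of $Y$. Both $Y$ and $Y_0$ are positive semidefinite with trace $\sum_ip_i(\sigma)\le p$, so
$$\|\Delta\|_*\le2\|X\|_*+2p.\tag{3}$$

To bound $X$, let $\rho(z)$ be the distance from $z$ to the boundary of its cell, and let $w(z)=e^{-\rho(z)^2/(4\sigma^2)}$.

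We first treat the inside parts. For $y\ge0$ we have $\Pr[Z>y]\ge\frac14e^{-y^2}$. Indeed, the half-plane $\{z_1>y\}$ contains the points with polar angle in $[-\pi/4,\pi/4]$ and radius above $\sqrt2y$, which have standard Gaussian measure $\frac14e^{-y^2}$. Applying this to the nearest face of $\mathcal C_s$ gives $w(z)\le4\Pr[z+2\sigma g\notin\mathcal C_s]$ for $z\in\mathcal C_s$. Consequently,
$$\int(\phi_i^{\rm in})^2w\le4p_i(\sqrt5\sigma)\le4p_i(h).\tag{4}$$

For the outside parts, let $j\in\mathcal V_s$ and $t\ne s$. If $z\in\mathcal C_t$ and $\rho(z)\ge y\sigma$, then $z'=z-y\sigma u_{st}$ also lies in $\mathcal C_t$. Thus $\langle z'-x_j,u_{st}\rangle\ge0$, and so
$$\|z-x_j\|^2\ge\|z'-x_j\|^2+y^2\sigma^2 .$$
Changing variables from $z$ to $z'$ in each cell and summing over $t\ne s$, we get
$$\int_{\rho\ge y\sigma}(\phi_j^{\rm out})^2\le e^{-y^2/2}p_j(\sigma).$$
Equivalently, for $\lambda\ge1$ the set $\{1/w\ge\lambda\}$ has mass at most $\lambda^{-2}p_j(\sigma)$ under $(\phi_j^{\rm out})^2$. Therefore
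$$\int\frac{(\phi_j^{\rm out})^2}{w}\le p_j(\sigma)\Big(1+\int_1^\infty\lambda^{-2}d\lambda\Big)\le2p_j(h).\tag{5}$$

Since $X_{ij}=\langle\sqrt w\,\phi_i^{\rm in},\phi_j^{\rm out}/\sqrt w\rangle$, (F1) with (4) and (5) gives $\|X\|_*\le\sqrt8\,p$. Substituting into (3) completes the proof. ■

**Theorem 3** *For every Voronoi partition and every $\gamma=h^{-2}>0$,*
$$\|\Delta\|_*\le\frac{20}{\delta}\Big(nrh+\frac{\xi(\sqrt2h)}{2h}\Big).\tag{6}$$
*In particular, a k-means partition satisfies, for all $\gamma$ simultaneously,*
$$\frac{\|G-B\|_*}{\|G\|_*}\le\frac{20\min(d,c-1)}{\sqrt\gamma\,\delta}.$$

**Proof** Combine Lemma 2 with (1), and note that $(2+4\sqrt2)\sqrt{2\pi}<20$. ■

Theorem 3 shows that, in the trace norm, the k-means partition captures the block structure of every data set once the bandwidth is well below $\delta/r$. The data need not have any natural clusters.

### 4.3 Error in the Frobenius Norm

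Each single block obeys a bound that involves neither $d$ nor $c$.

**Theorem 4** *For a k-means partition, all $s\ne t$ and all $\gamma>0$,*
$$\|G^{(s,t)}\|_*\le\frac{\sqrt{2e\,n_sn_t}}{\sqrt\gamma\,\delta_{st}}.$$
*Consequently, with $Q=\sum_{s\ne t}n_sn_t/\delta_{st}^2$, we have $\gamma\|\Delta\|_F^2\le2eQ\le2e\,n^2/\delta^2$.*

**Proof** We start from an inequality of Levrard (2018, Proposition 4), and include the argument because we need it for all $\theta>0$. Move $m_s$ to $m_s-2\theta u_{st}$. With the assignment unchanged, the objective grows by $4n_s\theta^2$. Reassigning $i\in\mathcal V_s$ to $m_t$ then saves $2(\delta_{st}+2\theta)(\theta-a_{it})$. By optimality,
$$\sum_{i\in\mathcal V_s}(\theta-a_{it})_+\le\frac{2n_s\theta^2}{\delta_{st}}.\tag{7}$$
Multiplying by $\lambda^2e^{-\lambda\theta}$ and integrating over $\theta>0$ gives
$$\sum_{i\in\mathcal V_s}e^{-\lambda a_{it}}\le\frac{4n_s}{\lambda\delta_{st}}\qquad(\lambda>0).\tag{8}$$

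For $i\in\mathcal V_s$ and $j\in\mathcal V_t$ we have $\langle x_j-x_i,u_{st}\rangle=a_{it}+a_{js}$. Hence, for any $\theta>0$,
$$G_{ij}=e^{\gamma\theta^2}\,e^{-2\gamma\theta a_{it}}\,K(x_i+\theta u_{st},x_j)\,e^{-2\gamma\theta a_{js}} .$$
The kernel value on the right is an inner product of unit vectors. By (F1) and (8) with $\lambda=4\gamma\theta$,
$$\|G^{(s,t)}\|_*\le e^{\gamma\theta^2}\frac{\sqrt{n_sn_t}}{\gamma\theta\,\delta_{st}} .$$
Taking $\theta=(2\gamma)^{-1/2}$ proves the first claim. The second follows by summing $\|G^{(s,t)}\|_F^2\le\|G^{(s,t)}\|_*^2$ over $s\ne t$. ■

### 4.4 Consequences for MEKA and Kernel SVM

Let $[A]_{ck}$ denote a best rank-$ck$ approximation of $A$. The matrix $[B]_{ck}$ can be taken block diagonal. It is then the MEKA approximation with exact eigenvectors in each cluster, ranks allocated by eigenvalues, and all between-cluster links set to zero.

**Corollary 5** *For a k-means partition, all $\gamma>0$ and all $1\le q\le\infty$,*
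$$\|\Delta\|_{S_q}\le20\,r^{(2/q-1)_+}\frac{nh}{\delta},\qquad\|G-[B]_{ck}\|_{S_q}\le\|G-[G]_{ck}\|_{S_q}+40\,r^{(2/q-1)_+}\frac{nh}{\delta}.$$

**Proof** The first bound follows from Theorems 3 and 4, using $\|\Delta\|_{S_q}\le\|\Delta\|_*^{2/q-1}\|\Delta\|_F^{2-2/q}$ for $q\le2$ and $\|\Delta\|_{S_q}\le\|\Delta\|_F$ for $q\ge2$. For the second, we use the perturbation argument of Si et al. (2017):
$$\|G-[B]_{ck}\|_{S_q}\le\|\Delta\|_{S_q}+\|B-[G]_{ck}\|_{S_q}\le2\|\Delta\|_{S_q}+\|G-[G]_{ck}\|_{S_q}.\qquad■$$

There is a similar consequence for the kernel SVM without bias and with box constraint $C$. Theorem 1 of Hsieh et al. (2014) states that concatenating the per-cluster dual solutions loses at most $\frac12C^2\sum_{ij}|\Delta_{ij}|$ in the dual objective. This sum equals $\|\Delta_{\gamma/2}\|_F^2$. For a k-means partition the loss is therefore at most $2eC^2n^2/(\gamma\delta^2)$, for all labels.

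## 5. Relative Approximation Error

We now turn to $\operatorname{err}(\gamma)=\|\Delta_\gamma\|_F/\|G_\gamma\|_F$. This ratio is harder to control, because its denominator also shrinks as $\gamma$ grows. Since $\gamma$ is usually selected from a geometric grid, we measure the bad scale parameters logarithmically:
$$\mathcal N(\epsilon)=\int_{\delta^{-2}}^\infty\mathbf 1[\operatorname{err}(\gamma)>\epsilon]\,\frac{d\gamma}{\gamma}.$$
Up to a constant factor, $\mathcal N(\epsilon)$ is the number of octaves of bandwidths below $\delta$ on which BKA fails.

### 5.1 Mass of the Kernel Matrix in Low Dimension

We need two lower bounds on $\|G\|_F$. The first says that two optimal clusters cannot be spread much more widely than their centers.

**Lemma 6** *Let $d\le2$. For a k-means partition, all $s\ne t$ and all $\gamma\ge\delta^{-2}$,*
$$\|G_\gamma\|_F^2\ge\frac{2n_sn_t}{e}\,(32\gamma\delta_{st}^2)^{-d/2}.$$

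**Proof** Let $U=\mathcal V_s\cup\mathcal V_t$ have $N$ points and mean $\bar x$. The split of $U$ into $\mathcal V_s$ and $\mathcal V_t$ has gain $n_sn_t\delta_{st}^2/N\le N\delta_{st}^2/4$, and by optimality no split of $U$ gains more. Apply (F3) to the signs of the $l$-th coordinate of $x_i-\bar x$. This gives
$$\frac1N\sum_{i\in U}|x_{il}-\bar x_l|\le\frac{\delta_{st}}2,$$
which is trivial if that coordinate is constant. Since $d\le2$, the average distance between two points of $U$ is at most $2\delta_{st}$. So at least half of the ordered pairs are within distance $4\delta_{st}$. At $\gamma_0=1/(32\delta_{st}^2)$ we conclude that $\|G_{\gamma_0}\|_F^2\ge N^2/(2e)\ge2n_sn_t/e$.

Finally, the Fourier representation
$$\gamma^{d/2}\|G_\gamma\|_F^2=(8\pi)^{-d/2}\int\Big|\sum_je^{\mathrm i\langle\omega,x_j\rangle}\Big|^2e^{-\|\omega\|^2/(8\gamma)}\,d\omega$$
shows that the left side is nondecreasing in $\gamma$. As $\gamma\ge\gamma_0$, the lemma follows. ■

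In the plane, Lemma 6 and Theorem 4 are both of order $1/\gamma$, so together they give no decay. The second bound says that mass which is cut at wider bandwidths accumulates in the diagonal blocks at narrower ones.

**Lemma 7** *Let $d=2$. There is an absolute constant $C_0$ such that every Voronoi partition satisfies*
$$\int_0^\gamma\|\Delta_\beta\|_F^2\,d\beta\le C_0\,c\,\gamma\|G_\gamma\|_F^2\qquad\text{for all }\gamma>0.$$

**Proof** Fix $s\ne t$ and tile the plane by squares of side $h=\gamma^{-1/2}$ aligned with the bisector. Index the squares on each side by a depth $j\ge0$ and a position $l\in\mathbb Z$ along the bisector. Let $\alpha_{jl}$ and $\alpha'_{jl}$ count the points of $\mathcal V_s$ and of $\mathcal V_t$ in these squares.

Consider two points at distance $\ell$ on opposite sides, in squares $(j,l)$ and $(j',l')$. Then $\gamma\ell^2\ge(j+j')^2+(|l-l'|-1)_+^2$, and therefore
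$$\int_0^\gamma e^{-2\beta\ell^2}d\beta\le\frac{2\gamma}{1+\gamma\ell^2}\le\frac{8\gamma}{(j+j'+1)^2+(l-l')^2}.$$
For $J\ge1$ we have $\sum_{l\in\mathbb Z}(J^2+l^2)^{-1}\le(1+\pi)/J$. We apply Young's convolution inequality in $l$. We then apply Hilbert's inequality, which states that the matrix $(1/(j+j'+1))_{j,j'\ge0}$ has norm at most $\pi$ on $\ell^2$ (Hardy, Littlewood, and Pólya, 1952). This gives
$$\int_0^\gamma\|G_\beta^{(s,t)}\|_F^2\,d\beta\le8(1+\pi)\gamma\sum_{j,j'}\frac{\|\alpha_{j\cdot}\|\,\|\alpha'_{j'\cdot}\|}{j+j'+1}\le8\pi(1+\pi)\gamma\,\|\alpha\|_F\|\alpha'\|_F .$$

Two points in the same square have $K^2\ge e^{-4}$. Hence $\|\alpha\|_F\le e^2\|G_\gamma^{(s,s)}\|_F$, and likewise for $\alpha'$. To finish, sum over $s\ne t$ and use $(\sum_s\|G^{(s,s)}\|_F)^2\le c\|G\|_F^2$. ■

### 5.2 Analysis

**Theorem 8** *For a k-means partition and $0<\epsilon<1$, the following hold with absolute implied constants.*

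1. *If $d=1$, then $\mathcal N(\epsilon)=O(\log(c/\epsilon))$.*
2. *If $d=2$, then $\mathcal N(\epsilon)=O(c\,\epsilon^{-2}\log(c/\epsilon))$.*
3. *In every dimension, $\mathcal N(\epsilon)\le\log(2en/\epsilon^2)$.*

**Proof** For $d=1$ and $\gamma\ge\delta^{-2}$, Theorem 4 and Lemma 6 give $\|G^{(s,t)}\|_F^2/\|G\|_F^2\le e^2\sqrt{32}/(\sqrt\gamma\,\delta)$. Thus $\operatorname{err}(\gamma)^2\le42c^2/(\sqrt\gamma\,\delta)$, which proves part 1.

For $d=2$, define the increasing function
$$\Lambda(\gamma)=\frac Q{c^2}+\int_0^\gamma\|\Delta_\beta\|_F^2\,d\beta .$$
Let $\gamma\ge\delta^{-2}$. Lemma 6 gives $Q/c^2\le16e\,\gamma\|G_\gamma\|_F^2$. With Lemma 7, this yields $\Lambda(\gamma)\le C_1c\,\gamma\|G_\gamma\|_F^2$, where $C_1=C_0+16e$. If moreover $\operatorname{err}(\gamma)>\epsilon$, then
$$\frac{\epsilon^2}{C_1c}\,\Lambda(\gamma)\le\gamma\|\Delta_\gamma\|_F^2=\gamma\Lambda'(\gamma)\le2eQ,\tag{9}$$
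where the last step is Theorem 4. So at every bad $\gamma$ we have both
$$\frac{\Lambda'(\gamma)}{\Lambda(\gamma)}\ge\frac{\epsilon^2}{C_1c\,\gamma}\qquad\text{and}\qquad\frac Q{c^2}\le\Lambda(\gamma)\le\frac{2eC_1cQ}{\epsilon^2}.$$
Integrating $\Lambda'/\Lambda$ over the bad set gives
$$\frac{\epsilon^2}{C_1c}\,\mathcal N(\epsilon)\le\log\frac{2eC_1c^3}{\epsilon^2},$$
which proves part 2.

For part 3, the diagonal gives $\|G\|_F^2\ge n$. By Theorem 4, $\operatorname{err}(\gamma)^2\le2en/(\gamma\delta^2)$. ■

The role of dimension two can be read from the exponents. Optimality allows about $nh/\delta$ points within $h$ of a boundary, so about $n^2(h/\delta)^2$ close pairs can be cut. Data spread over a region of size $\delta$ have about $n^2(h/\delta)^d$ close pairs. These two orders agree exactly when $d=2$.

## 6. Worst-case Data Sets

In this section, we show that the preceding bounds are sharp. In each example we prove that the stated partition is the unique global optimum.

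### 6.1 Dependence on the Dimension and the Number of Clusters

**Theorem 9** *Let $2\le c\le d$ and let $0<h\le1/(100c)$ be rational. There is a data set in $\mathbb R^d$ whose unique k-means partition has $1\le\delta\le2$ and at least $n(c-1)h/30$ points of margin at most $h$. At bandwidth $h$ it satisfies*
$$\|\Delta\|_{S_q}\ge\frac{(c-1)^{2/q-1}\,nh}{200}\qquad(1\le q\le\infty).$$

**Proof** Choose positive integers $M,N$ with $\mu:=M/N=h/15$, and set $a=5\mu$. Take $N$ copies of each basis vector $\mathbf e_s$, $s\le c$, which we call anchors. For each ordered pair $s\ne t$, take $M$ copies of the light point
$$x_{st}=(1+a)\mathbf e_s+(1-a)\mathbf e_t .$$
Then $c\mu\le1/1500$, $n\le2cN$ and $\|x_{st}-\mathbf e_s\|\le1$.

We first show that a ball of radius $1.1$ contains at most $8cM$ light points. Light points with disjoint index pairs are at distance at least $2$. Three points in the ball have squared pairwise distances summing to at most $9(1.1)^2<12$. So no three index pairs that occur in the ball are pairwise disjoint. All of these pairs therefore meet a set of at most four indices, which gives the count.

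Now take optimal centers, and suppose that $\nu\ge1$ of the vectors $\mathbf e_s$ have no center within distance $0.1$. Keep one nearest center for each of the other $\mathbf e_s$, and move the remaining $\nu$ centers to these $\nu$ vectors. The anchors save more than $0.01N\nu$. Every light point now has a center within $1.1$. Its cost can increase only if it was within $1.1$ of a removed center, so the light points lose at most $1.21\cdot8cM\nu<0.01N\nu$. This contradicts optimality.

We may thus write $m_s=\mathbf e_s+w_s$ with $\|w_s\|\le0.1$, which gives $1\le\delta\le2$. The point $x_{st}$ is at distance at least $\sqrt3$ from every anchor other than $\mathbf e_s$ and $\mathbf e_t$, so each copy lies in $\mathcal V_s$ or $\mathcal V_t$. Since $m_s$ is the mean of its cluster, every coordinate of $w_s$ is then at most $2\mu$ in absolute value. For $x\in\{x_{st},x_{ts}\}$ we have $\|x-\mathbf e_s\|_1\le2$, and so
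$$\big|\,\|x-m_s\|^2-\|x-\mathbf e_s\|^2\big|\le8\mu+4c\mu^2\le9\mu .$$
On the other hand, $\|x_{st}-\mathbf e_t\|^2-\|x_{st}-\mathbf e_s\|^2=4a=20\mu$. Hence every copy of $x_{st}$ lies in $\mathcal V_s$, and the partition is determined.

The points $x_{st}$ and $x_{ts}$ lie in different cells, at distance $\sqrt8a\le h$. So all $c(c-1)M\ge n(c-1)h/30$ light points have margin at most $h$. Let $v_{st}\in\mathbb R^n$ be the normalized indicator of the copies of $x_{st}$. These vectors are orthonormal, and $v_{st}^T\Delta v_{ts}\ge M/e$. Therefore
$$\|\Delta\|_{S_q}\ge\big(c(c-1)\big)^{1/q}\frac Me\ge(c-1)^{2/q}\frac{nh}{30ec}\ge\frac{(c-1)^{2/q-1}nh}{200}.\qquad■$$

For general $c,d\ge2$, apply Theorem 9 with $\min(c,d)$ clusters when $q\le2$, and with two clusters when $q\ge2$. Then take $N$ large and add remote points, which become singleton clusters. This shows that the margin bound and the bounds on $\Delta$ in Corollary 5 are optimal up to absolute constants.

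### 6.2 The Critical Dimension

Our remaining examples have $c=2$, and extend to any fixed $c$ by adding remote points. We certify optimality with the following lemma.

**Lemma 10** *Consider the $n=2N$ points $(\pm a_i,y_i)\in\mathbb R\times\mathbb R^{d-1}$, $i\le N$. Suppose that:*

- *the $a_i$ lie in $(0,1]$ and have average $\bar a\ge4/5$;*
- *$\#\{i:a_i\le\theta\}\le N\theta/2$ for all $0<\theta\le1/2$;*
- *the $y_i$ have diameter at most $1/2$.*

*Then the split by the sign of the first coordinate is the unique k-means partition for $c=2$, and $\delta=2\bar a$.*

**Proof** Center the $y_i$, so that $\|y_i\|\le1/2$. Consider any split with signs $\zeta_j$, and write $(u,v)=\frac1n\sum_j\zeta_jx_j\in\mathbb R\times\mathbb R^{d-1}$. By (F3), its gain is $n(u^2+\|v\|^2)/(1-\bar\zeta^2)$. The stated split has gain $n\bar a^2$.

Let $T$ be the set of mirror pairs that the split leaves together, and put $\tau=|T|/N$. Then
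$$|\bar\zeta|\le\tau,\qquad\|v\|\le\tau/2,\qquad|u|\le\frac1N\sum_{i\notin T}a_i .$$

We claim that $|u|\le\bar a(1-\tau^2)$. If $\tau\ge1/4$, then $|u|\le1-\tau\le\bar a(1+\tau)(1-\tau)$. If $\tau<1/4$, note that the $l$-th smallest $a_i$ is at least $2l/N$ for $l\le N/4$. Hence $\frac1N\sum_{i\in T}a_i\ge\tau^2\ge\bar a\tau^2$, and the claim follows again. Thus $u^2/(1-\bar\zeta^2)\le\bar a^2(1-\tau^2)$.

Next, $\|v\|^2/(1-\bar\zeta^2)\le\tau^2/2$. This is immediate when $\tau^2\le1/2$. Otherwise, $n$ times the left side is the gain in the $y$ coordinates alone, which is at most $n/4\le n\tau^2/2$.

The gain is therefore at most $n\bar a^2-n\tau^2(\bar a^2-1/2)$, which is less than $n\bar a^2$ when $\tau>0$. When $\tau=0$ the gain is $nu^2$, and this equals $n\bar a^2$ only for the stated split. ■

**Theorem 11** *Let $c=2$.*

1. *For all small $\epsilon$, some data set in $\mathbb R$ has $\mathcal N(\epsilon)=\Omega(\log(1/\epsilon))$.*
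2. *For all small $\epsilon$, some data set in $\mathbb R^2$ has $\mathcal N(\epsilon)=\Omega(\epsilon^{-2}\log(1/\epsilon))$.*
3. *For every $\epsilon<1/\sqrt2$ and all large even $n$, some data set of size $n$ in $\mathbb R^3$ has $\mathcal N(\epsilon)\ge\frac13\log n-O_\epsilon(1)$.*

**Proof** *Part 1.* Take the points $\pm(i-\frac12)$, $i\le N$. A split into intervals of $l$ and $n-l$ points has gain $l(n-l)n/4$, so the optimum cuts at $0$ and $\delta=N$. For $1\le h\le N$ we have $\|G\|_F^2=O(Nh)$. The points within $h$ of the origin give $\|\Delta\|_F^2=\Omega(h^2)$. Hence $\operatorname{err}^2=\Omega(h/N)$, and it suffices to take $N\ge\epsilon^{-2}$.

*Part 2.* Let $0<\tau\le1/2$ be small, and define $h_0$ by $h_0^{2\tau}=\tau$. Define a probability density $f$ by
$$f(a,y)=\frac1{10a}\Big(\frac{h_0}a\Big)^\tau\qquad\text{for }h_0\le a\le\tfrac12,\ \ 0\le y\le a,$$
with the remaining mass spread uniformly on $[0.9,1]\times[0,0.1]$. On the wedge, the marginal density of $a$ is $\frac1{10}(h_0/a)^\tau\le\frac1{10}$.

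Draw $N$ independent points from $f$ and add their mirror images. There is no mass below $h_0$, and the mean of $a$ exceeds $0.9$. By the Glivenko–Cantelli theorem, Lemma 10 almost surely applies for all large $N$. Moreover, $\|G_\gamma\|_F/N$ and $\|\Delta_\gamma\|_F/N$ converge almost surely to their population values, uniformly for $\gamma$ in a compact interval. It therefore suffices to bound these limits.

Fix $2h_0\le h\le1/2$ and put $v=h(h_0/h)^\tau$. The region $\{a\le h\}$ has mass between $v/20$ and $v/5$. Its points are within distance $\sqrt5h$ of all their mirror images, so
$$\lim\|\Delta\|_F/N\ge e^{-5}v/20.\tag{10}$$
On the rest of the support, using $(h_0/h)^{2\tau}\ge\tau$,
$$\int_{a>h}f^2\le100+\frac{(h_0/h)^{2\tau}}{200\tau}\le\frac{101\,v^2}{\tau h^2}.$$
We now use (F2), which holds equally for measures, and Young's inequality with $\int_{\mathbb R^2}e^{-2\|x\|^2/h^2}dx=\pi h^2/2$. They give
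$$\lim\|G\|_F/N\le2\Big(\frac v5+v\sqrt{\frac{101\pi}{2\tau}}\Big).\tag{11}$$

By (10) and (11), for large $N$ we have $\operatorname{err}^2>c_0\tau$ for all $h\in[2h_0,1/2]$, where $c_0>0$ is absolute. These bandwidths are below $\delta$, and the corresponding values of $\gamma$ have logarithmic measure $\tau^{-1}\log(1/\tau)-\log16$. Choose $\tau=\epsilon^2/c_0$.

*Part 3.* Fix a large $\kappa$, and let $N=n/2$ and $M=\lceil\kappa\sqrt N\rceil$. Take $M$ copies of $(2M/N,0,0)$. Take also $N-M$ distinct points of the grid of spacing $0.1/\lceil N^{1/3}\rceil$ in $(0.9,1]\times(0,0.1]^2$. Add the mirror images. Lemma 10 applies when $N$ is large.

Let $N^{2/3}\le\gamma\le N/\kappa^3$. The bandwidth is at most $20$ grid spacings, so the kernel matrix of each grid has Frobenius norm $O(\sqrt N)$. By (F2), $\|G\|_F\le2M(1+O(1/\kappa))$. The two repeated points lie in different clusters at distance $4M/N\le8\kappa/\sqrt N$, so $\|\Delta\|_F\ge\sqrt2Me^{-64/\kappa}$. Hence $\operatorname{err}(\gamma)\ge1/\sqrt2-O(1/\kappa)$ on an interval of logarithmic measure $\frac13\log N-3\log\kappa$. Choose $\kappa$ large in terms of $\epsilon$. ■

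Since $K^2$ is positive semidefinite, no two-way partition has relative error above $1/\sqrt2$. So in part 3, k-means is nearly the worst partition throughout the interval. The matrix itself has excellent block structure there. Moving one group of $M$ repeated points to the other cluster raises the k-means objective by only $O(\kappa^2)$, and makes the error exponentially small.

## 7. Conclusions and Discussions

We have determined when the k-means partition exposes the block structure of a Gaussian kernel matrix. In the trace norm it does so for all data once $h\ll\delta/\min(d,c)$. In the relative Frobenius norm it does so outside a bounded number of octaves, for all data, if and only if $d\le2$. These are worst-case statements, and they do not predict the errors on particular benchmarks. We have not optimized the dependence on $c$ in Theorem 8.

### 7.1 Dealing with Non-optimal Centers

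Exact k-means is NP-hard, and Section 3 shows that Lloyd's algorithm alone is not enough. However, (6) only requires that a random translation of the centers should not help much. Algorithm 1 enforces this in expectation from any starting point, without evaluating the kernel. Its random stopping time is a standard device in nonconvex optimization (Ghadimi and Lan, 2013).

> **Algorithm 1** Translating the centers
>
> **Input:** data, distinct centers $m$, scale parameter $\gamma$.
>
> 1. Set $\sigma=\sqrt{2/\gamma}$ and $T=1+\lfloor F(m)/(nr\sigma^2)\rfloor$. Draw $J$ uniformly from $\{0,\dots,T-1\}$.
> 2. Repeat $J$ times: draw a standard Gaussian $g$, and replace $m$ by $m-\sigma Pg$ if this lowers $F$.
>
> **Output:** a Voronoi partition for $m$.

**Theorem 12** *Started from centers $m^{(0)}$, Algorithm 1 does not increase $F$ or change $\delta$. It takes at most $\gamma F(m^{(0)})/(2nr)$ steps of cost $O(ndc)$ each, and its output satisfies $\mathbb E\|\Delta\|_*\le40nr/(\sqrt\gamma\,\delta)$.*

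**Proof** Only the last claim needs an argument. Let $m^{(j)}$ be the centers after $j$ steps, with the process continued up to $j=T$. Let $\xi_j$ be the value of $\xi(\sigma)$ at $m^{(j)}$. Since $F(m^{(j+1)})\le F(m^{(j)}-\sigma Pg)$, we have $\mathbb E\xi_j\le\mathbb E[F(m^{(j)})-F(m^{(j+1)})]$. Averaging over $j<T$ gives $\mathbb E\xi_J\le F(m^{(0)})/T\le2nrh^2$. Now apply (6). ■

### 7.2 Other Kernels

Because a k-means partition does not depend on $\gamma$, its bounds can be integrated over scales. For a mixture $\int e^{-\gamma\|x-y\|^2}d\nu(\gamma)$, such as a Matérn kernel, Corollary 5 holds with $h=\int\gamma^{-1/2}d\nu(\gamma)$.

The Laplacian kernel $e^{-\eta\|x-y\|_1}$ is the expectation of $\prod_le^{-\gamma_l(x_l-y_l)^2}$, where $\gamma_l=\eta^2/(2Z_l^2)$ and the $Z_l$ are independent standard normals. Each such kernel is the product of the Gaussian kernel with parameter $\min_l\gamma_l$ and a positive semidefinite kernel with unit diagonal. Multiplying entrywise by the latter increases neither the Frobenius norm nor, by (F1), the trace norm. Since $\mathbb E\max_l|Z_l|\le\sqrt{2\log(2d)}$, Corollary 5 holds for the Laplacian kernel with $h=2\sqrt{\log(2d)}/\eta$.
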